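# CERTIFYING STATE-DEPENDENT REACH-AVOID BOUNDS WITH NEARLY THE FEWEST RESTARTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Running a policy from a new initial state is routine, but returning a system to exactly the same state is not. PAC certificates for state-dependent reach-avoid bounds rely on such restarts, and the recent RAPC procedure makes about $10^7$ of them per validation round. We ask how many are needed when runs from new starts are free, and answer for every system and every candidate bound. A packing problem over laws of trajectories defines a number $R(\epsilon)$. Certifying violation mass $\epsilon$ with confidence $1-\delta$ takes $R(\epsilon)\log(1/\delta)$ restarts, up to a factor $O(\log(1/\epsilon))$ and an arbitrarily small relative change in $\epsilon$. One verifier attains this on all systems by using each start's first run to decide whether to repeat it. The lower bound holds even for verifiers designed for the system at hand. A second verifier needs only a critic and certifies a margin $\Delta$ with $O(s^2\log(1/\delta)/(\epsilon\Delta^2))$ restarts, where $s^2$ is the outcome variance left after accounting for the logged actions. When $s$ is constant across starts, this order is optimal as $\Delta\to0$.

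## 1 Introduction

A robot in service produces a stream of runs, each from a slightly different initial state. These runs reveal its average success rate. They do not directly reveal whether its failures are spread thinly over all starts or concentrated on a few. Repeating a start settles the matter, but on hardware each repetition requires restoring the full state.

Existing methods either repeat every start or repeat none. Reach-Avoid Probability Certification (RAPC; Anonymous, 2026) certifies that a learned function $q(x)$ exceeds the true success probability on at most an $\epsilon$ fraction of starts. It uses 1000 runs from each of $10^4$ starts, and its authors list restarts among its main limitations. With one binary outcome per start, accurate distribution-free bounds are impossible (Barber, 2020). We study the range in between: *if runs from new starts are free, how many restarts does a certificate need?*

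The obstacle is a small population of bad starts whose runs blend into everyone else's. To stay hidden, it must satisfy two constraints. It cannot produce any trajectory more often than the whole population does. It also cannot be easy to expose by restarting after a trajectory that points to it. Our main observation is that these constraints combine into one packing problem. The dual of that problem is a score telling the verifier which runs to repeat, and the two sides match for every system.

The answer can be far smaller than success counts suggest. The verifier knows the law of the policy's actions, so a failure explained by an unlucky action casts no suspicion on its start.

**Contributions.**

- A characterization of the number of restarts needed for each system and candidate, up to a logarithmic factor (Theorems 1 and 2).
- An explicit verifier based on an untrusted critic, whose restart count has no logarithmic overhead (Theorem 3).
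- Closed forms showing when that verifier is optimal and when restarts can be dropped (Proposition 1).

## 2 Related Work

**Certificates from repeated rollouts.** RAPC places a binomial check at each start inside a test over starts, as in nested statistical model checking (Younes & Simmons, 2006). Schnitzer et al. (2026) give a related guarantee over tasks. We keep RAPC's guarantee and change how evidence is collected.

**Distribution-free inference.** Barber (2020) determines the limits of one label per input, and the random assignment of hidden types in our lower bound follows the idea of that impossibility result. Lee et al. (2023) and Johnson et al. (2024) overcome those limits with repeated labels. Singh & Singh (2026) study what a fixed number of rollouts identifies. In our setting almost no input is repeated, and the choice of repetitions is optimized.

**Adaptive replication.** Algorithms for populations of coins discard unpromising coins early (Chandrasekaran & Karp, 2014; Jamieson et al., 2016; Lee & Valiant, 2021). These are the closest complexity results we know. They charge for every flip and observe only its outcome, so their lower bounds do not apply when first runs are free. Remeasuring extreme units from a baseline sample is an established design in measurement-system assessment (Browne et al., 2009). We know of no earlier optimality theory for it without a parametric model.

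**Tools.** We use minimax tests against convex sets (Le Cam, 1986), Levin's allocation of work over dyadic scales (see Goldreich, 2017), and testing by betting (Waudby-Smith & Ramdas, 2024). The lower bound uses change of measure (Kaufmann et al., 2016) and a chain rule in the spirit of Jayram (2009). The adjusted outcome in Section 5 is the on-policy doubly robust estimator of Jiang & Li (2016).

## 3 Problem Setup

A policy acts on a controlled Markov process for $H$ steps. It succeeds if it reaches a target set before a failure set. The start $x$ lies in neither set and follows a known atomless law $\mu$ on a standard Borel space.

**Runs and logs.** A run produces a log $\omega=(u_0,o_1,\dots,u_{H-1},o_H)$ of actions and observations. Let $h_t$ be its prefix through $o_t$, with $h_0$ empty. Observations report whether the state is in the target, the failure set, or neither, so the log determines the success indicator $Y$. Actions and observations are recorded with finite precision, so logs lie in a finite set $\Omega$. Our constants depend on neither $|\Omega|$ nor $H$.

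The law $\pi(u\mid x,h_t)$ of the executed action, including any injected noise, is known. The dynamics are unknown. The possible laws of a log from $x$ therefore form the polytope

$$\mathcal K_x=\{Q\text{ a law on }\Omega:\ Q(h_t,u)=Q(h_t)\,\pi(u\mid x,h_t)\ \text{ for all }h_t,u\}.\tag{1}$$

A *system* is a Borel map $x\mapsto P_x\in\mathcal K_x$. Every such map is realized by a Markov process with state $(x,h_t)$. We write $Qg$ for the expectation of $g$ under $Q$, so the success probability is $p(x)=P_xY$.

**Certificate.** A candidate $q$ with values in $[0,1]$ has violation mass $V(q)=\mu\{x:q(x)>p(x)\}$. A verifier requests runs of $\pi$, each drawn independently from $P_x$ given its start $x$. It then accepts $q$ or returns UNKNOWN. It is *sound* if, on every system with $V(q)>\epsilon$, it accepts with probability at most $\delta$. This is the guarantee of one RAPC round, and a sound verifier can replace that round under the same allocation of error across rounds. Throughout, $\epsilon\in(0,1)$, $\delta\le1/4$, and $L=\log(1/\delta)$.

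**Cost.** A run is a *restart* if its start has been used before, and is *fresh* otherwise. Only restarts are charged. The verifier may choose starts and stop adaptively.

## 4 Certification with Few Restarts

We first define the violation mass that can survive a given restart budget (Section 4.1). We then certify any larger mass (Section 4.2) and show that no smaller mass can be certified (Section 4.3).

### 4.1 Measuring the Mass That Can Stay Hidden

Let $\mathcal B_x=\{Q\in\mathcal K_x:QY\le q(x)\}$ if $q(x)>0$, and let $\mathcal B_x=\varnothing$ otherwise. This compact convex set contains the law of every violating start. We compare laws by the triangular discrimination

$$d(P,Q)=\sum_\omega\frac{(P(\omega)-Q(\omega))^2}{P(\omega)+Q(\omega)}\in[0,2],$$

with $0/0=0$. It is within a constant factor of the squared Hellinger distance.

For $R\ge0$, define the *concealable mass* at $x$ by

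$$\boxed{a_R(x)=\max\Big\{\sum_i m_i:\ m_i\ge0,\ Q_i\in\mathcal B_x,\ \sum_i m_i\big(1+R\,d(P_x,Q_i)\big)Q_i\le P_x\Big\}.}\tag{2}$$

The sums are finite, and the inequality must hold at every log. Set

$$A_R=\mathbb E_\mu a_R(x),\qquad R(\epsilon)=\inf\{R\ge0:A_R\le\epsilon\}.$$

To read (2), suppose that a fraction $m_i$ of the starts resembling $x$ secretly follow $Q_i$. After a fresh run with log $\omega$, type $i$ has posterior probability $m_iQ_i(\omega)/P_x(\omega)$. A restart supplies evidence of order $d(P_x,Q_i)$ about that type. The constraint keeps the total posterior at most one and the posterior-weighted evidence at most $1/R$, whichever log the verifier follows up.

Call $\sigma:\Omega\to[0,\infty)$ a *covering score* for a law $P$ at $x$ if

$$Q\sigma\ge\frac1{1+R\,d(P,Q)}\qquad\text{for all }Q\in\mathcal B_x.\tag{3}$$

Bad laws that are hard to detect by restarting must therefore have a high mean score.

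**Lemma 1** (Packing equals covering)**.** *The maximum in* (2) *is attained and equals the infimum of $P_x\sigma$ over covering scores for $P_x$.*

### 4.2 Choosing Which Starts to Repeat

The verifier takes a model $x\mapsto\widehat P_x$, fitted on earlier fresh runs. The model affects efficiency only. The local check comes from the following lemma.

**Lemma 2** (Betting against a convex class)**.** *Let $\mathcal C$ be a nonempty compact convex set of laws with $d(\widehat P,Q)\ge\gamma>0$ for all $Q\in\mathcal C$. There is $e:\Omega\to(0,\infty)$ with $|\log e|\le1$, $\widehat P\log e\ge\gamma/5$, and $Qe\le1$ for all $Q\in\mathcal C$.*

To *check a start against $\mathcal C$*, restart it and multiply the values of $e$ until the product reaches 2. The check then passes. If the start's law belongs to $\mathcal C$, the product is a nonnegative supermartingale, so the check passes with probability at most $1/2$ by Ville's inequality. A check against the empty class passes without restarts.

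Fix a slack $\zeta\in(0,1)$, and put $\xi=\zeta/5$ and $J=\lceil\log_2(1/\epsilon)\rceil$. Given covering scores $\sigma_x$ for $\widehat P_x$, define

$$\mathcal C_{x,j}=\{Q\in\mathcal B_x:Q\sigma_x\le(1-\xi)2^{-j}\},\qquad j=0,\dots,J.$$

By (3), Lemma 2 applies to each nonempty class with $\gamma_j=\xi2^j/R$. If $R=0$, all classes are empty.

> **Algorithm 1** Certification with selective restarts
>
> **Input:** $q,\epsilon,\delta,\zeta,R$; model $\widehat P$
>
> 1. Find the least integer $B\ge1$ admitting covering scores $\sigma_x\le B$ for $\widehat P_x$ with $\mathbb E_\mu\widehat P_x\sigma_x<(1-\zeta)\epsilon$. If there is none, **return** UNKNOWN.
> 2. Make $N=\lceil32B^2L/(\xi\epsilon)^2\rceil$ fresh runs from $\mu$. If their mean score exceeds $(1-3\xi)\epsilon$, **return** UNKNOWN.
> 3. Set $\kappa=8L/(\xi\epsilon N)$. For each run $(x,\omega)$ and each $j\le J$, check $x$ against $\mathcal C_{x,j}$ with probability $\kappa2^j(\sigma_x(\omega)+\epsilon)$.
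> 4. **Accept** if all checks pass within a total of $5000(J+1)RL/\xi^2$ restarts. Otherwise **return** UNKNOWN.

**Theorem 1** (Restarts that suffice)**.** *Algorithm 1 is sound for every model and makes $O(\zeta^{-2}RL\log(2/\epsilon))$ restarts. For every system with $A_R<(1-\zeta)\epsilon$, there is $\eta>0$ such that it accepts with probability at least $3/4$ whenever $\mathbb E_\mu\|\widehat P_x-P_x\|_1\le\eta$.*

*Proof sketch.* Violating starts with mean score near one raise the average in step 2. Those with mean score near $2^{-j}$ are selected for check $j$, which takes about $R2^{-j}$ restarts and is run about $2^jL$ times (Appendix A.2).

Fresh runs alone supply such a model. Histogram regression on slowly refining partitions is $L^1$-consistent for every system (Györfi et al., 2002). As the number of free runs grows, a single procedure thus attains the bound on all systems.

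### 4.3 Bounding the Restarts of Every Verifier

**Theorem 2** (Restarts that are necessary)**.** *Suppose a system has $A_R>(1+\zeta)\epsilon$. Every sound verifier that accepts on this system with probability at least $3/4$ makes at least $c_\zeta RL$ restarts on it in expectation, where $c_\zeta>0$ depends only on $\zeta$. This holds for any number of fresh runs.*

*Proof sketch.* Assign the laws in (2) to starts at random, and adjust the other starts so that fresh runs keep their law. The resulting system violates the bound, yet each restart contributes only $O_\zeta(1/R)$ relative entropy (Appendix A.3).

Together, the theorems place the optimal restart count between $c_\zeta R((1+\zeta)\epsilon)L$ and $C_\zeta R((1-2\zeta)\epsilon)L\log(2/\epsilon)$ for every $\zeta<1/2$.

## 5 Certifying with a Learned Critic

Algorithm 1 optimizes over all logs, which is expensive at long horizons. We now give an explicit verifier that needs only a critic. This section also holds for continuous actions and observations.

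### 5.1 Removing the Effect of Logged Actions

An *adjusted outcome* is

$$Z=Y-\sum_{t<H}g_t(x,h_t,u_t),$$

where each $g_t$ is bounded and has mean zero under $\pi(\cdot\mid x,h_t)$ at every history. Any bounded critic gives such a $g_t$ after subtracting its mean over actions. By (1), $QZ=QY$ for all $Q\in\mathcal K_x$, however poor the critic is.

Let $p_t=\mathbb E[Y\mid x,h_t]$ and $\bar p_t=\mathbb E[Y\mid x,h_t,u_t]$, with the dynamics extended arbitrarily to histories of probability zero. The exact critic gives $g_t=\bar p_t-p_t$ and the adjusted outcome

$$Z^*=p(x)+D,\qquad D=\sum_{t<H}(p_{t+1}-\bar p_t).$$

We call $s(x)^2=P_xD^2$ the *unexplained variance*. It is at most $p(x)(1-p(x))$, and it vanishes when the dynamics are deterministic given the executed actions.

**Lemma 3** (Bounded adjustment)**.** *Every system has an adjusted outcome $Z\ge-3$ whose variance at each start is at most $\frac54s(x)^2$.*

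### 5.2 Restarting after Unexplained Shortfalls

The learner supplies an adjusted outcome $Z\ge-3$, a margin $\Delta\in(0,1]$, and a guess $\hat s(x)$ for the standard deviation of $Z$. Write

$$b=\Delta/2,\qquad X=Z-q(x)-b,\qquad k_0(x)=b+2\hat s(x)^2/b.$$

> **Algorithm 2** Certification with a critic
>
> Make $N=\lceil20L/(\epsilon\Delta)\rceil$ fresh runs from $\mu$. For each run with $q(x)>0$:
>
> 1. Draw $U$ uniformly from $(0,5)$.
> 2. If $\hat s(x)\le b$, select the start when $X<-U$. If $\hat s(x)>b$, select it when $U\le b$, or when both $U>k_0$ and $X<-U$.
> 3. If selected, put $k=\max\{U,k_0\}$. Restart and multiply the factors $1+\operatorname{clip}_{[-k,k]}(X)/(2k)$ until the product reaches 2.
>
> **Accept** once all checks have passed. The verifier may return UNKNOWN at any earlier time.

**Theorem 3** (Restarts proportional to unexplained variance)**.** *Algorithm 2 is sound for all inputs. Suppose that $p(x)\ge q(x)+\Delta$ and $\operatorname{Var}_{P_x}Z\le\hat s(x)^2$ for almost every $x$ with $q(x)>0$. If not interrupted, it accepts almost surely, and its expected number of restarts is at most*

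$$360\,\frac{\mathbb E_\mu\hat s(x)^2}{\epsilon\Delta^2}\,\log\frac1\delta.$$

The proofs are in Appendix A.4. A large shortfall makes a start more likely to be selected and permits a longer check. The product of these two effects integrates to a variance, so there is no separate charge for each scale.

## 6 Consequences

We consider three questions. (Q1) What does selection save? (Q2) What do logged actions save? (Q3) When is Algorithm 2 optimal? The answers follow from evaluating (2). Let

$$d(f,F)=\frac{2(F-f)^2}{(f+F)(2-f-F)}$$

denote the discrimination between two Bernoulli laws.

**Proposition 1** (Evaluating the concealable mass)**.**

*(i) If $\pi$ is deterministic and $0<q(x)<p(x)$, then with $f=1-p(x)$ and $F=1-q(x)$,*

$$a_R(x)=\frac fF\cdot\frac1{1+R\,d(f,F)}.$$

*(ii) If $p(x)\ge q(x)+\Delta$, then $a_R(x)\le4s(x)^2/((1+2R)\Delta^2)$.*

*(iii) Fix a system and $r>0$, and let $q=(p-\Delta)_+$. As $\Delta\downarrow0$,*

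$$A_{r/\Delta^2}\longrightarrow\mathbb E_\mu\frac{2s(x)^2}{2s(x)^2+r}.$$

The proof is in Appendix A.5.

### 6.1 Q1: What Selection Saves

For a deterministic policy with constant $f$ and $F$, part (i) gives

$$R(\epsilon)=\frac{\big(f/(\epsilon F)-1\big)_+}{d(f,F)}.$$

Checking $1/\epsilon$ random starts takes about $1/(\epsilon\,d(f,F))$ restarts. Checking only starts whose first run failed saves the factor $F/f$. When $f/F<\epsilon$, no restart is needed, in agreement with Markov's inequality.

### 6.2 Q2: What Logged Actions Save

Consider a one-step task in which the policy takes a fatal action with probability $\rho$. After the other action, the environment causes failure with probability $f$. Write $q=(1-\rho)(1-F)$. The proof of part (i) applies with $(1-\rho)d(f,F)$ in place of $d(f,F)$. Table 1 compares four such systems with identical success-count distributions.

**Table 1.** Rounded values of $R(\epsilon)$ at $p=0.90$, $q=0.85$, and $\epsilon=0.01$. They exclude the constants and logarithms of Theorems 1 and 2.

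| Environment failure rate $f$ | 0.1 | 0.01 | 0.001 | 0.0005 |
|---|---|---|---|---|
| $R(\epsilon)$ | 5746 | 378 | 15 | 0 |

In the Hopper and PointGoal tasks described by Anonymous (2026), randomness after the reset comes from policy sampling and injected action noise. Hence $s\equiv0$ there. With an exact critic, Algorithm 2 certifies any positive margin without a restart. With a learned critic, its restarts are due to critic error.

### 6.3 Q3: When the Explicit Verifier Is Optimal

Let $s(x)\equiv s>0$, $\epsilon\le1/4$, and $q=(p-\Delta)_+$. At $r=s^2/(2\epsilon)$, the limit in part (iii) is at least $2\epsilon$. Theorems 2 and 3, with Lemma 3, show that for all sufficiently small $\Delta$ the optimal expected restart count is

$$\Theta\Big(\frac{s^2}{\epsilon\Delta^2}\log\frac1\delta\Big),\tag{4}$$

with absolute constants.

For deterministic policies with constant $f<F\le1/2$ and $f/F\ge4\epsilon$, the same order holds with $\Delta=F-f$ and no limit. Indeed, $R=f/(4\epsilon F\,d(f,F))$ gives $A_R\ge2\epsilon$, and $d(f,F)\le2\Delta^2/F$ gives $R\ge s^2/(8\epsilon\Delta^2)$.

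## 7 Discussion and Conclusion

The restart cost of a state-dependent certificate is set by how much violating mass can hide in the law of a single run. We have characterized it for each system up to a factor $\log(1/\epsilon)$, and up to constants in the cases of Section 6.3. We do not know whether the logarithm is needed in general.

The lower bound concerns on-policy runs, restarts at the initial state, and verifiers that make no assumption about the dynamics. Restarts at intermediate states or structural assumptions may reduce the cost. Algorithm 1 is not computationally efficient, and the number of fresh runs needed to learn its model depends on the system. Our constants are not optimized, and we report no experiments.

## A PROOFS

We omit $x$ when it is fixed. Packings, scores with a given cap, and betting factors solve finite-dimensional compact optimization problems with measurable data. We choose them measurably in $x$ by the measurable maximum theorem (Aliprantis & Border, 2006, Theorem 18.19).

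### A.1 Covering Scores and Local Checks

*Proof of Lemma 1.* If $\mathcal B$ is empty, both values are zero. Otherwise, let $S$ be the convex hull of $\{(1+R\,d(P,Q))Q:Q\in\mathcal B\}$. It is compact, and its elements are nonnegative vectors of total mass at least one. The value in (2) is the largest $a$ such that $ay\le P$ for some $y\in S$. This value is at most one. It is attained with at most $|\Omega|+1$ laws by Carathéodory's theorem.

A covering score satisfies $y\sigma\ge1$ on $S$, so $P\sigma\ge a_R$. Conversely, for $a>a_R$, the compact convex set $aS$ is disjoint from the closed convex set $\{z:z\le P\}$. A strictly separating functional $\sigma$ is nonnegative, because the latter set is unbounded below in each coordinate. It satisfies $a\min_{y\in S}y\sigma>P\sigma\ge0$. Rescaling the minimum to one gives a covering score with $P\sigma<a$. □

*Proof of Lemma 2.* Maximizing in each coordinate gives

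$$d(\widehat P,Q)=\max_{\phi\in[-1,1]^\Omega}\big\{\widehat P(2\phi-\phi^2)-Q(2\phi+\phi^2)\big\}.$$

The expression is concave in $\phi$ and affine in $Q$. By the minimax theorem, some $\phi$ satisfies

$$c:=\max_{Q\in\mathcal C}Q(2\phi+\phi^2)\le\widehat P(2\phi-\phi^2)-\gamma.$$

In particular, $c\in[-1,1]$. Put $e=(1+(2\phi+\phi^2)/5)\exp(-c/5)$. Then $|\log e|\le1$, and $Qe\le(1+c/5)\exp(-c/5)\le1$ on $\mathcal C$. Since $\log(1+y)\ge y-y^2$ for $y\ge-1/2$ and $(2\phi+\phi^2)^2\le9\phi^2$,

$$\widehat P\log e\ge\tfrac15\big(\widehat P(2\phi-\tfrac45\phi^2)-c\big)\ge\gamma/5.\qquad\square$$

### A.2 Soundness and Cost of Selective Restarts

*Proof of Theorem 1.* The selection probabilities are at most one, since $\kappa\le\xi\epsilon/(4B^2)$, $2^J\le2/\epsilon$, and $\sigma_x+\epsilon\le2B$. Step 4 enforces the restart bound.

**Soundness.** Suppose $V(q)>\epsilon$. We may ignore the restart budget, which only reduces acceptance. Call a violating start *hidden* if $P_x\sigma_x\le1-\xi$.

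If hidden starts have mass below $\xi\epsilon$, then

$$\mathbb E_\mu P_x\sigma_x>(1-\xi)^2\epsilon\ge(1-2\xi)\epsilon.$$

By Hoeffding's inequality, step 2 is passed with probability at most $\exp(-2N\xi^2\epsilon^2/B^2)\le\exp(-64L)\le\delta$.

Otherwise, fix a hidden start and take the largest $j\le J$ with $P_x\in\mathcal C_{x,j}$. If $j<J$, then $P_x\sigma_x>(1-\xi)2^{-j-1}\ge2^{-j-2}$. If $j=J$, then $\epsilon\ge2^{-j}$. In both cases, check $j$ is selected with probability at least $\kappa/4$. It uses new runs, so it then fails to pass with probability at least $1/2$. Each of the $N$ independent starts thus prevents acceptance with probability at least $\xi\epsilon\kappa/8=L/N$. The acceptance probability is at most $(1-L/N)^N\le\delta$.

**Stability under model error.** Suppose $A_R<(1-\zeta)\epsilon$. The constant 1 is a covering score. By Lemma 1 and dominated convergence, there are an integer $B_0$ and covering scores $\sigma_x^0\le B_0$ for $P_x$ with $\mathbb E_\mu P_x\sigma_x^0<(1-\zeta)\epsilon$.

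Let $\eta_x=\|\widehat P_x-P_x\|_1$. The derivative of $(y-z)^2/(y+z)$ in $y$ lies in $[-3,1]$, so $|d(\widehat P_x,Q)-d(P_x,Q)|\le3\eta_x$. Hence $\sigma_x^0+\min\{1,3R\eta_x\}$ is a covering score for $\widehat P_x$. Its mean under $\widehat P_x$ is at most $P_x\sigma_x^0+(B_0+3R)\eta_x$. For small $\eta$, step 1 therefore succeeds with $B\le B_0+1$. This also bounds $N$ independently of $\eta$.

**Acceptance.** Reduce $\eta$ until $B\eta\le\xi\epsilon$. The chosen scores then satisfy $\mathbb E_\mu P_x\sigma_x\le(1-4\xi)\epsilon$. Step 2 returns UNKNOWN with probability at most $\exp(-64L)<1/16$. This finishes the proof if $R=0$.

For $R>0$, call a start *accurate* if $\eta_x\le\gamma_0/10$. By Markov's inequality and a union bound, all $N$ starts are accurate except with probability $10N\eta/\gamma_0$. This is at most $1/16$ for small $\eta$.

At an accurate start, the logarithm of the product in check $j$ has drift at least $\gamma_j/5-\eta_x\ge\gamma_j/10$. Until the check ends, it is at most $1+\log2$. Wald's identity, applied at bounded times, bounds the expected length of the check by $17/\gamma_j$. Accurate starts therefore use in expectation at most

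$$\sum_{j=0}^J N\kappa2^j\cdot2\epsilon\cdot\frac{17R}{\xi2^j}=\frac{272(J+1)RL}{\xi^2}$$

restarts. They exceed the budget with probability below $1/16$. The three failure probabilities sum to less than $1/4$. □

### A.3 The Lower Bound

For $y\ge0$, define the nonnegative convex functions

$$t(y)=\frac{(y-1)^2}{y+1},\qquad\varphi(y)=y-1-\log y.$$

They satisfy $t(y)/2\le(\sqrt y-1)^2\le\varphi(y)\le(y-1)^2/y$.

In a feasible packing, every law of positive weight is absolutely continuous with respect to $P$. Write

$$\ell_i=\frac{dQ_i}{dP},\qquad d_i=d(P,Q_i)=P\,t(\ell_i),\qquad w=\sum_im_i\ell_i,\qquad a=\sum_im_i=Pw.$$

**Lemma 4** (Variance of the posterior)**.** *Every feasible packing satisfies $\operatorname{Var}_Pw\le4a/(1+2R)$.*

*Proof.* Put $c_i=1+Rd_i$. Feasibility gives $\sum_im_ic_i\ell_i\le1$, and averaging under $P$ gives $\sum_im_ic_i\le1$. By Cauchy–Schwarz,

$$(w-a)^2\le\Big(\sum_i\frac{m_it(\ell_i)}{c_i}\Big)\Big(\sum_im_ic_i(\ell_i+1)\Big)\le2\sum_i\frac{m_it(\ell_i)}{c_i}.$$

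Take expectations and use $d_i/c_i\le2/(1+2R)$, which follows from $d_i\le2$. □

**Lemma 5** (Likelihood-ratio inequalities)**.**

*(i) If $\ell\ge0$ and $P\ell=1$, then $P\,t(y\ell)\le t(y)+4P\,t(\ell)$ for every $y\ge0$.*

*(ii) For $\xi\in(0,1)$, there is $C_\xi$ such that $\varphi((1-\xi)y+\xi z)\le C_\xi(t(y)+\varphi(z))$ for all $y\ge0$ and $z>0$.*

*Proof.* (i) Since $t(y)=y-3+4/(1+y)$ and $P\ell=1$,

$$P\,t(y\ell)-t(y)=4P\frac{y^2(\ell-1)^2}{(1+y)^2(1+y\ell)}.$$

The claim follows from $y^2(1+\ell)\le(1+y)^2(1+y\ell)$.

(ii) Let $v=(1-\xi)y+\xi z$. If $v\ge\xi/2$, convexity of $t$ gives

$$\varphi(v)\le(1+2/\xi)\,t(v)\le(1+2/\xi)\big(t(y)+2\varphi(z)\big).$$

If $v<\xi/2$, then $z<1/2$ and $\varphi(z)>1/6$. Since $\varphi$ decreases on $(0,1)$,

$$\varphi(v)\le\varphi(\xi z)\le\varphi(z)+\log(1/\xi)\le\big(1+6\log(1/\xi)\big)\varphi(z).\qquad\square$$

*Proof of Theorem 2.* We may assume $R>0$. Put $\xi=\zeta/5$, and interrupt the verifier after $n$ runs in total. We let $n\to\infty$ at the end.

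**Hidden types.** At each start, take an optimal packing and multiply its weights by $1-\xi$. With types indexed by $i\ge1$, we have on the support of $P$

$$w\le1-\xi,\qquad\sum_{i\ge1}m_i\ell_id_i\le1/R.\tag{5}$$

Moreover, $\mathbb E_\mu a=(1-\xi)A_R>\epsilon$. Add a type 0 with

$$m_0=1-a,\qquad \ell_0=\frac{1-w}{1-a},\qquad Q_0=\ell_0P.$$

The constraints in (1) are linear, so $Q_0\in\mathcal K_x$. Also $\sum_{i\ge0}m_iQ_i=P$. By Lemma 4,

$$\operatorname{KL}(P\|Q_0)=P\varphi(\ell_0)\le P\frac{(w-a)^2}{(1-a)(1-w)}\le\frac2{\xi^2R}.\tag{6}$$

Let $\mathbb P$ be the law of the verifier's transcript on the given system. Let $\mathbb Q$ be its law when each newly used start independently receives type $i$ with probability $m_i$, and all runs from that start follow $Q_i$.

**Soundness applies to $\mathbb Q$.** Mix each $Q_i$, $i\ge1$, with weight $\beta>0$ of a law in $\mathcal K_x$ that fails at the first step. Since $Q_iY\le q(x)$ and $q(x)>0$, these types now violate the bound strictly. The transcript law changes by at most $n\beta$ in total variation.

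Take refining finite partitions of the start space that separate points. Give each cell an independent uniform variable, and use it to assign each $x$ in that cell a type according to the weights $m_i(x)$. This defines a random system.

The mass of starts with nonzero type has mean $\mathbb E_\mu a>\epsilon$. Its variance is at most $\sum_{\text{cells}}\mu(\text{cell})^2$, which tends to zero because $\mu$ is atomless. By soundness, the verifier accepts on the random system with probability at most $\delta+o(1)$.

This experiment can be coupled to independent assignment until two distinct requested starts share a cell. Under independent assignment, the law of the at most $n$ requested starts does not depend on the partition. The probability that two of them share a cell therefore tends to zero. Refining the partition and then letting $\beta\downarrow0$ gives $\mathbb Q(\text{accept})\le\delta$.

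**Evidence per restart.** Consider one used start. Its first log $\omega$ has law $P$ in both experiments. Under $\mathbb Q$, type $i$ then has posterior probability $\nu_i=m_i\ell_i(\omega)$. Let $M$ be the number of its restarts, and let $\Lambda_i$ be the product of $\ell_i$ over them. The ratio $d\mathbb Q/d\mathbb P$ is the product, over used starts, of

$$\Lambda=\sum_{i\ge0}\nu_i\Lambda_i.$$

Let $\mathbb E'$ denote expectation under $\mathbb P$ given the transcript through this start's first run. From that point, each running product is a martingale of mean one, so $\mathbb E'[-\log\Lambda]=\mathbb E'\varphi(\Lambda)$. Each decision to restart is made before its outcome is seen. Summing conditional increments and using (6) and Lemma 5(i) gives

$$\mathbb E'\varphi(\Lambda_0)\le\frac{2\,\mathbb E'M}{\xi^2R},\qquad\mathbb E't(\Lambda_i)\le4d_i\,\mathbb E'M\quad(i\ge1).\tag{7}$$

By (5), the following is a convex combination:

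$$\Lambda=\Big(1-\frac{w(\omega)}{1-\xi}\Big)\Lambda_0+\sum_{i\ge1}\frac{\nu_i}{1-\xi}\big((1-\xi)\Lambda_i+\xi\Lambda_0\big).$$

Convexity and Lemma 5(ii) give

$$\varphi(\Lambda)\le(1+C_\xi)\varphi(\Lambda_0)+2C_\xi\sum_{i\ge1}\nu_it(\Lambda_i).$$

By (5), $\sum_{i\ge1}\nu_id_i\le1/R$ for every possible first log. Thus (7) yields $\mathbb E'\varphi(\Lambda)\le C'_\xi\,\mathbb E'M/R$. Summing over starts,

$$\operatorname{KL}(\mathbb P\|\mathbb Q)\le C'_\xi\,\mathbb E_{\mathbb P}[\text{restarts}]/R.$$

By data processing, the left side is at least $\mathbb P(\text{accept})L-\log2$. As $n\to\infty$, this expression has limit at least $3L/4-\log2\ge L/4$. □

### A.4 The Critic-Based Verifier

*Proof of Lemma 3.* Use $g_t=\bar p_t-p_t$ up to and including the first time that $G_t=\sum_{i\le t}g_i$ exceeds 2 in absolute value, and use zero afterwards. Whether a term is retained is known before its action is drawn, so the result is an adjusted outcome. The retained sum is at most 3 in absolute value, so $Z\ge-3$.

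We have $\bar p_t-p(x)=G_t+\sum_{i<t}(p_{i+1}-\bar p_i)$. Stopping therefore requires a partial sum of $D$ to exceed 1 in absolute value. By Doob's maximal inequality, this has probability at most $s^2$.

Now $Z-p(x)$ is $D$ plus the omitted terms. These terms are increments of the Doob martingale of $Y$ and are orthogonal to $D$. Given the history at stopping, their sum has second moment at most the conditional variance of $Y$, which is at most $1/4$. Hence $\operatorname{Var}Z\le s^2+s^2/4$. □

*Proof of Theorem 3.* Fix a start with $q(x)>0$. Let $m=\mathbb EX=p-q-b$, and note that $X>-5$.

**Soundness.** At a violating start, $m<-b$. The function

$$\psi(k)=\mathbb E\max\{X,-k\}=m+\int_k^\infty\Pr(X<-u)\,du$$

is continuous and nonincreasing, with $\psi(0)\ge0$ and $\psi(5)=m$. Let $k^*$ be a zero. A check at any level $k\ge k^*$ has factors of mean at most one, so it passes with probability at most $1/2$.

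If $\hat s\le b$ or $k^*\ge k_0$, the event $\{U>k^*,\,X<-U\}$ triggers such a check. It has probability $-m/5>b/5$. Otherwise, $\{U\le b\}$ triggers such a check and has probability $b/5$. If $V(q)>\epsilon$, each fresh start thus prevents acceptance with probability at least $\epsilon\Delta/20$. The choice of $N$ gives soundness.

**Length of a check.** Now let $m\ge b$ and $\operatorname{Var}X\le\hat s^2$. For $k\ge k_0$, let $\bar X=\operatorname{clip}_{[-k,k]}(X)$ and $\bar m=\mathbb E\bar X$. The inequality $(y-c)_+\le y^2/(4c)$ gives

$$\bar m\ge\mathbb E\min\{X-m+b,k\}\ge b-\frac{\hat s^2}{4(k-b)}\ge\frac{7b}8.$$

If $\hat s=0$, then $\bar m\ge b$ directly. Clipping does not increase variance, $\bar m\le k$, and $\hat s^2/(2k)\le b/4$. Therefore

$$\mathbb E\log\Big(1+\frac{\bar X}{2k}\Big)\ge\frac{\bar m}{2k}-\frac{\hat s^2+\bar m^2}{4k^2}\ge\frac1{2k}\Big(\frac{\bar m}2-\frac b4\Big)\ge\frac{3b}{32k}.$$

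The product never exceeds 3. By Wald's identity, the check has expected length at most $12k/b$, and so it ends almost surely.

**Total cost.** Since $\Pr(X<-u)\le\Pr(X-m<-(u+b))$,

$$\int_0^\infty(u+b)\Pr(X<-u)\,du\le\hat s^2/2.\tag{8}$$

If $\hat s\le b$, then $k\le3(U+b)$. By (8), the expected number of restarts at this start is at most $3.6\,\hat s^2/b$.

If $\hat s>b$, then $k_0\le3\hat s^2/b$. The event $U\le b$ contributes at most $7.2\,\hat s^2/b$. The other selections have $k=U$ and contribute at most $1.2\,\hat s^2/b$ by (8).

Each fresh start thus costs at most $16.8\,\hat s(x)^2/\Delta$ restarts in expectation. Averaging over $\mu$ and multiplying by $N\le21L/(\epsilon\Delta)$ proves the bound. □

### A.5 Evaluating the Packing Problem

*Proof of Proposition 1.* (i) Let $F_i\ge F$ be the failure probability under $Q_i$. Data processing gives $d(P,Q_i)\ge d(f,F_i)$. The function $d(f,\cdot)$ is convex and minimized at $f$, so $d(f,F_i)\ge d(f,F)$. Summing (2) over failing logs gives

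$$a_R\,F\,(1+R\,d(f,F))\le f.$$

This settles $f=0$. For $f>0$, let $Q$ have density $F/f$ on failures and $(1-F)/(1-f)$ on successes, relative to $P$. Since $\pi$ is deterministic, $Q\in\mathcal K_x$. It satisfies $QY=q$ and $d(P,Q)=d(f,F)$, and this single law attains the bound.

(ii) Take an optimal packing of mass $a$. Since $Q_iZ^*=Q_iY\le p-\Delta$, we have $\operatorname{Cov}_P(w,Z^*)\le-a\Delta$. Cauchy–Schwarz and Lemma 4 give $a^2\Delta^2\le4as^2/(1+2R)$.

(iii) Fix $x$. If $s=0$, then $a_R=0$, either by part (ii) or because $q(x)=0$. If $s>0$, then $q(x)>0$ for small $\Delta$. Set

$$\ell=1-\Delta D/s^2,$$

which is positive for small $\Delta$ because $D$ is bounded. Its conditional mean given $(h_t,u_t)$ equals its conditional mean given $h_t$, so $\ell P\in\mathcal K_x$. Orthogonality of martingale increments gives $P(DY)=s^2$, so $(\ell P)Y=p-\Delta$.

Moreover, $\max\ell\to1$ and $d(P,\ell P)\sim\Delta^2/(2s^2)$. This single law, with weight $1/((1+R\,d(P,\ell P))\max\ell)$, shows that

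$$\liminf_{\Delta\downarrow0}a_{r/\Delta^2}\ge\frac{2s^2}{2s^2+r}.$$

For the reverse bound, let $Q$ minimize $d(P,\cdot)$ on $\mathcal B_x$, with value $d_{\min}$. Summing (2) over all logs gives $a_R\le1/(1+Rd_{\min})$. By the preceding construction $d_{\min}\to0$, so $\|P-Q\|_1\le\sqrt{2d_{\min}}\to0$. Since $PD=0$ and $QD=QY-p\le-\Delta$, Cauchy–Schwarz gives

$$\Delta^2\le d_{\min}\,(PD^2+QD^2)=d_{\min}\,(2s^2+o(1)).$$

This proves the matching upper limit at $x$. Dominated convergence completes the proof. □
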